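# The price of adaptation for testing the structure of functions with spatially varying anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test structural hypotheses, such as additivity or a bound on the atomic dimension, in the $d$-dimensional Gaussian white noise model with noise level $\varepsilon$. When only the harmonic sum $\gamma^{-1}$ of the directional regularities is known, the separation rate is $(\varepsilon^4\log\log\varepsilon^{-1})^{\gamma/(1+4\gamma)}$. We determine the rate when these regularities are $\beta$-Hölder functions of the location, with the same harmonic sum everywhere. The iterated logarithm is replaced by $(\log\varepsilon^{-1})^{\min(d/\beta,\,d-1)}$. There is exactly one exception, $d=\beta=2$, where it is replaced by $\log\varepsilon^{-1}/\sqrt{\log\log\varepsilon^{-1}}$. We also obtain the rates for unknown $\gamma$. Finally, we show that an optimal test for one Sobol component may have to use the observations of the other components.

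**Keywords:** Adaptation; Anisotropy; Atomic dimension; Hyperbolic wavelets; Minimax rate; Sobol decomposition; Variable smoothness.

## 1. Introduction

A multivariate function may be rough in its first variable on one part of its domain and rough in its second variable on another. For estimation this matters little, provided that the harmonic sum of the regularities stays the same. Jeong and Ročková [12] study functions whose anisotropy changes from box to box and recover the usual rate up to a logarithmic factor. We examine the corresponding question for tests.

Our starting point is the work of Aston, Autin, Claeskens, Freyermuth and Pouet [3], who test Sobol components with hyperbolic wavelets. For a known vector of regularities with harmonic sum $\gamma^{-1}$, their rate is $\varepsilon^{4\gamma/(1+4\gamma)}$, as in the detection problem of Ingster and Stepanova [10]. When only $\gamma$ is known, $\varepsilon^4$ is multiplied by $\log\log\varepsilon^{-1}$. This is the price of adaptation found by Spokoiny [17] in dimension one. It is suggested in [3, Remark 4.2] that the alternative can be enlarged to a ball defined through $\gamma$ alone. That ball does not require the anisotropy to be the same everywhere, which leads to our question: *what is the price of adaptation when the harmonic sum is known, but its division among the variables changes with the location?*

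The unknown parameter is now a function, and the answer depends on its smoothness $\beta$. A phase transition occurs at $\beta=d/(d-1)$. Above this value it is optimal to scan over the possible anisotropies. Below it, the rate is that of tensor product Sobolev balls, given in Ingster and Sapatinas [9, Section 6.2]. We obtain the rates up to constants for every $\beta>0$, including the critical value. We know of no earlier separation rates for anisotropy that varies in space.

The difficulty lies in the lower bound. The relevant wavelet coefficients sit along an unknown $d$-dimensional surface in the space of locations and shapes, so the problem is close to the detection of thin clusters studied by Arias-Castro, Candès and Durand [1]. Their nonparametric lower bound concerns curves and loses a logarithmic factor, and they leave its extension to surfaces open. As in [2], we control the overlap of two independent random clusters. For this we combine the local nondeterminism method of Berman [5] with a theorem of Ball [4] on sections of the cube and an estimate of Sheehy [16] from mesh generation.

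Section 2 introduces the basis and the function classes, and Section 3 the testing problem. The main results are in Section 4. Section 5 treats a single orientation, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2. Hyperbolic wavelet bases and varying anisotropy

Let $d\ge2$ and identify $[0,1)^d$ with the torus $\mathbb T^d$. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced distance on $\mathbb T^d$.

Take an orthonormal scaling function $\phi$ and wavelet $\psi$ of class $C^V$, supported in $[-\nu,\nu]$ with $\nu\geq1$, such that $\psi$ has $V$ vanishing moments. Periodize them. The hyperbolic basis $(\psi_\lambda)$ is indexed by $\lambda=(\underline i,\underline j,\underline k)$, where $\underline i\in\{0,1\}^d$ is the orientation. The $u$-th factor of $\psi_\lambda$ is $\psi_{j_u,k_u}$ if $i_u=1$. If $i_u=0$, it is the constant $1$ and $j_u=k_u=0$. Put
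$$|\underline j|=\sum_u j_u,\qquad x_\lambda=(k_u2^{-j_u})_{u\le d},\qquad \theta_\lambda=\langle f,\psi_\lambda\rangle .$$
The Sobol component $f_{\underline i}$ is the sum of the terms $\theta_\lambda\psi_\lambda$ of orientation $\underline i$.

**Definition 2.1** (Anisotropy profile). Fix $0<\tau<1/d$ and $\beta,M>0$. A profile is a map $w:\mathbb T^d\to[\tau,1]^d$ with $\sum_u w_u\equiv1$. It belongs to $\mathcal W(\beta,M)$ if the partial derivatives of order $\lceil\beta\rceil-1$ of its coordinates are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

A profile and a number $\gamma>0$ define the regularities
$$s_u(x)=\gamma/w_u(x),\qquad\text{so that}\qquad \sum_u s_u(x)^{-1}=\gamma^{-1}.$$
We write $\underline s=\gamma/w$ and always assume $V>\gamma/\tau$. Let $D_{u,h}$ denote the forward difference of order $V$ and step $h$ in the variable $x_u$.

**Definition 2.2** (Hölder and Besov balls). A continuous function $f$ belongs to $H^{\underline s}(R)$ if $\|f\|_\infty\le R$ and $|D_{u,h}f(x)|\le Rh^{s_u(x)}$ for all $x$, $u$ and $0<h\le1$. A function $f$ belongs to $B^{\underline s}(R)$ if $\|f\|_2\le R$ and, for all $u$ and $0<t\le1$,
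$$\int_{\mathbb T^d}t^{-1/s_u(x)}\int_0^{t^{1/s_u(x)}}|D_{u,h}f(x)|^2\,dh\,dx\le R^2t^2. \tag{1}$$

Clearly $H^{\underline s}(R)\subset B^{\underline s}(R)$. For constant $\underline s$, condition (1) describes the anisotropic Nikolskii space $B^{\underline s}_{2,\infty}$, of which [3] uses a sequence version.

## 3. Model and minimax approach

We observe
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),$$
where $W$ is a Brownian sheet. Equivalently, we observe independent variables $\hat\theta_\lambda\sim\mathcal N(\theta_\lambda,\varepsilon^2)$.

For a set $\mathcal I$ of orientations, let $f_{\mathcal I}=\sum_{\underline i\in\mathcal I}f_{\underline i}$. The null and alternative sets are
$$\mathcal N_{\mathcal I}=\{f:\|f\|_2\le R,\ f_{\mathcal I}=0\},\qquad \mathcal A(\gamma,w,r)=\{f\in B^{\gamma/w}(R):\|f_{\mathcal I}\|_2\ge r\}.$$
The choice $\mathcal I=\{\underline i:|\underline i|>\delta_0\}$, with $\delta_0<d$, tests whether the atomic dimension is at most $\delta_0$. The choice $\mathcal I=\{\underline i:i_u=1\}$ tests whether $x_u$ can be dropped, and $\mathcal I=\{0,1\}^d$ gives signal detection. Each of these sets contains $\underline1=(1,\dots,1)$.

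**Definition 3.1** (Price of adaptation). Let $G$ be a set of values of $\gamma$ and $\mathcal W$ a set of profiles. Given $\Lambda_\varepsilon\geq1$, put $r_\varepsilon(\gamma)=(\varepsilon^4\Lambda_\varepsilon)^{\gamma/(1+4\gamma)}$ and, for a possibly randomized test $\Delta$,
$$\mathcal E(\Delta,C)=\sup_{f\in\mathcal N_{\mathcal I}}\mathbb P_f(\Delta=1)+\sup_{\gamma\in G,\,w\in\mathcal W}\ \sup_{f\in\mathcal A(\gamma,w,Cr_\varepsilon(\gamma))}\mathbb P_f(\Delta=0).$$
We call $\Lambda_\varepsilon$ the price of adaptation over $G\times\mathcal W$ if, for every $\alpha\in(0,1)$, there are $C_*,c_*>0$ such that for all small $\varepsilon$:

1. (Upper bound) some test satisfies $\mathcal E(\Delta,C_*)\le\alpha$;
2. (Lower bound) every test satisfies $\mathcal E(\Delta,c_*)\ge1-\alpha$.

Throughout the paper,
$$L=\log\varepsilon^{-1},\qquad b=\frac d{d-1}.$$

## 4. Tests for the structure of the function

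In this section $\mathcal I$ is any set of orientations containing $\underline1$.

**Definition 4.1** (Test statistic). Let $J\in\mathbb N$ and $\ell=\lceil\tau J/2\rceil$. The tube of width $\eta\ge0$ around a profile $v$ is
$$\Gamma_J(v,\eta)=\{\lambda:|\underline j|\le(1-\tau/2)J\}\ \cup\ \{\lambda:|\underline j|\le J,\ \ \ell\le j_u\le J(v_u(x_\lambda)+\eta)\ \ \forall u\}.$$
The statistic $T_J(v,\eta)$ is the sum of $\varepsilon^{-2}\hat\theta_\lambda^2$ over the $\lambda\in\Gamma_J(v,\eta)$ whose orientation lies in $\mathcal I$.

A *catalogue* is a finite family of triples $(v,\eta,y)$, with $v\in\mathcal W(\beta,M)$ and $\eta,y\ge0$, such that $\sum e^{-y}\le1$. For example, an $\eta$-net of $\mathcal W(\beta,M)$ in the uniform norm gives a catalogue in which $y$ is the logarithm of its cardinality. Given $\Lambda_\varepsilon$, let $J(\gamma)$ be the smallest integer such that
$$2^{-(1+4\gamma)J(\gamma)}\le\varepsilon^4\Lambda_\varepsilon, \tag{2}$$
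and let $\mathcal J=\{J(\gamma):\gamma\in G\}$.

**Definition 4.2** (Testing procedure). The tube test rejects if, for some $J\in\mathcal J$ and some $(v,\eta,y)$ in the catalogue, $T_J(v,\eta)$ exceeds the quantile of order $1-\alpha e^{-y}/(2\#\mathcal J)$ of its null Chi-Square distribution.

### 4.1. Known harmonic sum

**Theorem 4.1.** *Let $d\ge2$ and $\gamma,\beta,M,R>0$.*

(i) *For every $w\in\mathcal W(\beta,M)$, the price over $\{\gamma\}\times\{w\}$ is $1$.*

(ii) *The price over $\{\gamma\}\times\mathcal W(\beta,M)$ is*
$$\Lambda^\circ_\varepsilon=\begin{cases}L^{d/\beta}&\text{if }\beta>b,\\[2pt] L^{d-1}&\text{if }\beta\le b\text{ and }(d,\beta)\ne(2,2),\\[2pt] L/\sqrt{\log L}&\text{if }(d,\beta)=(2,2).\end{cases}$$

*Tube tests attain the upper bounds. The lower bounds remain true with $H^{\underline s}(R)$ in place of $B^{\underline s}(R)$.*

The exponents have a simple interpretation. Widening a tube to $\eta$ multiplies its size by about $(\eta L)^{d-1}$, while a net of such tubes has logarithmic cardinality $\eta^{-d/\beta}$. The test pays the product of these two quantities. For $\beta>b$ the best width is $1/L$, and for $\beta<b$ it is $1$. At $\beta=b$ all widths give the same product.

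The critical value $b$ is an integer only when $d=2$. In that case a bounded Hessian cannot be active on all dyadic scales at once, and the test gains by choosing a quiet scale.

**Remark 4.1.** Lemma A.1 below gives $\sum_{\underline k}\theta_\lambda^2\le CR^22^{-2\gamma|\underline j|}$ on all our classes. They therefore lie in a truncation ball $A_{\gamma,2}$ of [3]. Consequently the enlargement suggested in [3, Remark 4.2] does not preserve the $\log\log$ rate. This agrees with the tensor product rates in [9].

### 4.2. Unknown harmonic sum

**Theorem 4.2.** *Let $0<\gamma_0<\gamma_1$. The price over $[\gamma_0,\gamma_1]\times\mathcal W(\beta,M)$ is*
$$\Lambda^\circ_\varepsilon\,(\log L)^{(1-\beta/b)_+}.$$
*A tube test attains the upper bound, and the lower bound remains true for Hölder balls.*

Knowledge of $\gamma$ thus improves the rate if and only if $\beta<d/(d-1)$.

## 5. Tests for a given orientation

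Now let $\mathcal I=\{\underline i\}$ with $2\le|\underline i|<d$. The tests of [3] for this problem use only the coefficients of orientation $\underline i$. This is natural, since the other coefficients are independent of them and carry no smoothness constraint under the null hypothesis. With varying anisotropy, this restriction can cost a power of $L$ even when the profile is known.

**Theorem 5.1.** *Let $\gamma$ and $w\in\mathcal W(\beta,M)$ be known, and suppose that $\gamma_{\underline i}^{-1}=\sum_u i_us_u(x)^{-1}$ does not depend on $x$. For every $\alpha\in(0,1)$ there are $C_*,c_*>0$ such that the following hold for small $\varepsilon$.*

(i) *Some test has sum of maximal error probabilities at most $\alpha$ at separation $C_*\varepsilon^{4\gamma_{\underline i}/(1+4\gamma_{\underline i})}$.*

(ii) *Let $d=3$, $\underline i=(1,1,0)$ and*
$$w(x)=\big(\tfrac13+a\sin2\pi x_3,\ \tfrac13-a\sin2\pi x_3,\ \tfrac13\big)$$
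*with a small fixed $a>0$. Every test based only on the coefficients of orientation $\underline i$ has sum of maximal error probabilities at least $1-\alpha$ at separation*
$$c_*\big(\varepsilon^4L^{1-1/(2\gamma_{\underline i})}\big)^{\gamma_{\underline i}/(1+4\gamma_{\underline i})}.$$

For $\gamma_{\underline i}>1/2$, no test of the kind described in (ii) is rate optimal. Integrating out $x_3$ superposes about $L$ different anisotropies, and the other orientations contain the information needed to separate them.

## 6. Discussion

Spatial variation of the anisotropy costs nothing when it is known. When it is unknown, it turns the iterated logarithm into a power of the logarithm. Theorems 4.1 and 4.2 give the exact order for tests of the atomic dimension, for variable selection and for signal detection.

We have not determined the exact rate for a single lower-order component when the profile depends on the remaining variables. Theorem 5.1 shows that this problem does not reduce to a model in fewer variables. We have also made no attempt to optimize the constants or the computational cost of the scan.

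## Appendix A

The constants $c,C$ may depend on $d,\tau,\beta,M,R,G,\alpha$ and the wavelets. We take $\varepsilon$ small and $J$ large.

On the torus, derivatives of positive order have mean zero. It follows that profiles in $\mathcal W(\beta,M)$ are uniformly Hölder of order $\min(\beta,1)$. Hence
$$J\|w(x)-w(x')\|\le1\qquad\text{whenever }\|x-x'\|\le2^{-\tau J/3}. \tag{3}$$

Theorems 4.1 and 4.2 follow from Proposition A.1 (upper bounds) and Proposition A.3 (lower bounds). To treat them together, put $\kappa=1$ if $\gamma$ is known and $\kappa=\log L$ otherwise. Let $\Lambda=\Lambda_\varepsilon^\circ\kappa^{(1-\beta/b)_+}$, except in Theorem 4.1(i), where $\Lambda=1$. By (2), for $J=J(\gamma)$,
$$J\asymp L,\qquad \#\mathcal J\asymp e^\kappa,\qquad r_\varepsilon(\gamma)^2\asymp2^{-2\gamma J}\asymp\varepsilon^2\sqrt{2^J\Lambda}. \tag{4}$$

### A.1. Upper bounds in Theorems 4.1 and 4.2

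**Lemma A.1.** *Let $v,w\in\mathcal W(\beta,M)$ and $f\in L_2$. Then*
$$\#\Gamma_J(v,\eta)\le C2^J(1+\eta J)^{d-1}, \tag{5}$$
$$\sum_{\lambda\notin\Gamma_J(w,0)}\theta_\lambda^2\le C\sum_u\int_{\mathbb T^d}\int_0^{4\nu2^{-Jw_u(x)}}|D_{u,h}f(x)|^2\,\frac{dh}h\,dx. \tag{6}$$
*If $f\in B^{\gamma/w}(R)$, the right side of (6) is at most $CR^22^{-2\gamma J}$.*

**Proof.** *Size of a tube.* The first set in Definition 4.1 has at most $CJ^d2^{(1-\tau/2)J}\le C2^J$ elements. Each $\lambda$ in the second set has orientation $\underline1$ and labels a dyadic rectangle of volume $2^{-|\underline j|}$ and diameter at most $2^{-\ell}$. By (3), the number of these $\lambda$ is at most
$$\int\sum_{|\underline j|\le J}2^{|\underline j|}\,\mathbf 1\{j_u\le J(v_u(x)+\eta)+1\ \ \forall u\}\,dx.$$
If $|\underline j|=J-q$, the nonnegative numbers $J(v_u(x)+\eta)+1-j_u$ add up to $q+d(\eta J+1)$. There are at most $C(1+q+\eta J)^{d-1}$ such vectors $\underline j$. Summing with the weights $2^{J-q}$ gives (5).

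*Approximation.* Let $(e_\mu)$ be the tensor basis built from $\{\phi_{\ell,k}\}_k\cup\{\psi_{j,k}\}_{j\ge\ell,k}$, with levels $j_u\ge\ell$ and locations $x_\mu$. Suppose that $j_u\le Jw_u(x_\mu)$ for all $u$. If all factors of $e_\mu$ are wavelets, then $e_\mu=\psi_\lambda$ for some $\lambda\in\Gamma_J(w,0)$. Otherwise $e_\mu$ is a combination of functions $\psi_\lambda$ with
$$|\underline j|\le\ell-1+(1-\tau)J\le(1-\tau/2)J.$$
The left side of (6) is therefore at most
$$\sum_u\ \sum_{\mu:\,j_u>Jw_u(x_\mu)}\langle f,e_\mu\rangle^2.$$

Consider $u=1$. In this sum $j_1>\tau J\geq\ell$, so the first factor of $e_\mu$ is a wavelet. Whitney's inequality in averaged form [7, Chapter 6] states that, for an interval $K$ of length $|K|$,
$$\inf_{\deg P<V}\int_K|g-P|^2\le\frac C{|K|}\int_0^{|K|}\int_K|D_hg(x)|^2\,dx\,dh.$$
Group the indices $\mu$ according to $(j_1,k_1)=(j,k)$ and to the dyadic cube $Q\subset\mathbb T^{d-1}$ of side $2^{-\ell}$ containing the other coordinates of $x_\mu$. Let $Q^*$ be the $\nu2^{-\ell}$-neighbourhood of $Q$, and let $K=2^{-j}[k-\nu,k+\nu]$. By Bessel's inequality in the last $d-1$ variables and the vanishing moments of $\psi$, one group contributes at most
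$$\int_{Q^*}\langle f(\cdot,x'),\psi_{j,k}\rangle^2dx'\le C2^j\int_0^{2\nu2^{-j}}\int_{K\times Q^*}|D_{1,h}f|^2\,dx\,dh.$$
If the group is nonempty, (3) gives $j\ge Jw_1(x)-1$ on $K\times Q^*$. For fixed $j$ these sets have bounded overlap. Since $\sum_j2^j\mathbf 1\{h\le2\nu2^{-j}\}\le4\nu/h$, we obtain (6).

*The last assertion.* Let $T_0=J-\tau^{-1}\log_2(4\nu)$. The range of $h$ in (6) is covered by the intervals $(2^{-(T+1)w_u(x)},2^{-Tw_u(x)}]$ with $T=T_0,T_0+1,\dots$. By (1) with $t=2^{-\gamma T}$, each $T$ contributes at most $2R^22^{-2\gamma T}$ to the double integral. Summing over $T$ completes the proof. □

**Lemma A.2.** *There is a catalogue such that every profile $w$ allowed under the alternative has a triple $(v,\eta,y)$ with*
$$\|w-v\|_\infty\le\eta,\qquad(1+\eta L)^{d-1}(y+\kappa)\le C\Lambda. \tag{7}$$

**Proof.** For a known profile take the single triple $(w,0,0)$. By Kolmogorov and Tikhomirov [13], for $0<\eta\le1$ the class $\mathcal W(\beta,M)$ has an $\eta$-net of logarithmic cardinality at most $C\eta^{-d/\beta}$. Take $\eta=1/L$ if $\beta>b$, and $\eta=\kappa^{-\beta/d}$ if $\beta\le b$. This gives (7) unless $(d,\beta)=(2,2)$.

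In that case $w$ is determined by $w_1$, whose norm in the Sobolev space $W_2^2(\mathbb T^2)$ is bounded. For $\xi\in\mathbb Z^2$ put $\langle\xi\rangle=(1+\xi_1^2+\xi_2^2)^{1/2}$. Write $w_1=g_l+h_l$, where $g_l$ is the part of the Fourier series with $\langle\xi\rangle\le2^l$. Then
$$A_l:=2^{-l}\|g_l\|_{W_2^{5/2}}^2+2^l\|h_l\|^2_{W_2^{3/2}}=\sum_\xi\langle\xi\rangle^4|\widehat{w_1}(\xi)|^2\min\Big(\frac{\langle\xi\rangle}{2^l},\frac{2^l}{\langle\xi\rangle}\Big),$$
so $\sum_lA_l\le C$. With $n=\lfloor(\log_2L)/8\rfloor$, every profile therefore satisfies $A_l\le C/n$ for some $l\in\{n+1,\dots,2n\}$.

For $q>1$ and $N\geq1$, the unit ball of $W_2^q(\mathbb T^2)$ is covered by $e^{CN}$ balls of radius $N^{-q/2}$ in the uniform norm (Birman and Solomjak [6]). Apply this to $g_l$ and $h_l$ with $N=4^l$. The profiles with $A_l\le C/n$ are then covered by $e^{C4^l}$ balls of radius $\eta_l=Cn^{-1/2}4^{-l}$. After doubling the radius, we may take the centres in $\mathcal W(2,M)$.

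Give these balls the weight $y_l=C4^l+\log n$ and take the union over $l$. Since $L^{1/4}\le4^l\le L^{1/2}$,
$$(1+\eta_lL)(y_l+\kappa)\le C(4^l+Ln^{-1/2})\le CL/\sqrt{\log L}.\qquad\square$$

**Proposition A.1.** *The tube test built on this catalogue satisfies $\mathcal E(\Delta,C_*)\le\alpha$ for $C_*$ large.*

**Proof.** A union bound shows that the type I error is at most $\alpha/2$.

Let $f\in\mathcal A(\gamma,w,C_*r_\varepsilon(\gamma))$ and $J=J(\gamma)$, and take a triple satisfying (7). The statistic $T_J(v,\eta)$ is noncentral Chi-Square, with $N$ degrees of freedom and noncentrality $E$, say. Put $y'=y+\log(2\#\mathcal J/\alpha)$. By [14, Lemma 1], its threshold is at most $N+2\sqrt{Ny'}+2y'$. By (4), (5) and (7),
$$\sqrt N+\sqrt{Ny'}+y'\le C\sqrt{2^J\Lambda}.$$
Since $\Gamma_J(w,0)\subset\Gamma_J(v,\eta)$, Lemma A.1 gives, for $C_*$ large,
$$E\ge\varepsilon^{-2}\big(C_*^2r_\varepsilon(\gamma)^2-C2^{-2\gamma J}\big)\ge cC_*^2\sqrt{2^J\Lambda}.$$
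The statistic has mean $N+E$ and variance $2N+4E$. Chebyshev's inequality bounds the type II error by $\alpha/2$ when $C_*$ is large. □

### A.2. A random surface with small overlaps

Fix a smooth function $\omega$ on $\mathbb R^d$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. For $l\ge3$, $z\in2^{-l}\mathbb Z^d/\mathbb Z^d$ and $1\le u\le d$, define on the torus
$$\omega_{l,z,0}(x)=\omega(2^l(x-z)),\qquad\omega_{l,z,u}(x)=2^l(x-z)_u\,\omega(2^l(x-z)),$$
where $x-z$ is represented in $[-\frac12,\frac12)^d$. Let the vectors $U_{l,z,u}$ be independent and uniform on $[-\frac12,\frac12]^{d-1}$, and put
$$Z_l=2^{-lb}\sum_z\sum_{u=0}^dU_{l,z,u}\,\omega_{l,z,u}.$$
The supports at one level have bounded overlap. Hence the derivatives of any order $q\geq0$ satisfy
$$\|\nabla^qZ_l\|_\infty\le C_q2^{l(q-b)}. \tag{8}$$

**Proposition A.2.** *Let $l_0\ge3$, $\varrho=2^{3-l_0}$ and $Z=\sum_{l\ge l_0}Z_l$. For every measurable $g:\mathbb T^d\to\mathbb R^{d-1}$, every $\delta>0$ and every integer $p\ge1$,*
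$$\mathbb E\big[\operatorname{vol}\{x:\|Z(x)-g(x)\|\le\delta\}^p\big]\le \exp(\varrho^{-d})\;p!\,(C\delta^{d-1})^p,$$
*where $C$ depends only on $d$.*

**Proof.** For a finite set $P\subset\mathbb T^d$, let $\rho(x,P)\le\sigma(x,P)$ be the distances from $x$ to the nearest and second nearest points of $P$. Both are truncated at $\varrho$, and they equal $\varrho$ when the point does not exist. Both are $1$-Lipschitz in $x$. For distinct $x_1,\dots,x_p$, put
$$P_i=\{x_1,\dots,x_i\},\qquad\rho_i=\rho(x_i,P_{i-1}),\qquad\sigma_i=\sigma(x_i,P_{i-1}).$$

*Step 1: the joint density.* Let $a(x)=(2^{-lb}\omega_{l,z,u}(x))_{l\geq l_0,z,u}\in\ell_2$. We claim that
$$\operatorname{dist}\big(a(x_i),\operatorname{span}\{a(x_1),\dots,a(x_{i-1})\}\big)\ge c\,\rho_i\sigma_i^{b-1}. \tag{9}$$
Choose $l$ with $\sigma_i/16<2^{-l}\le\sigma_i/8$, so that $l\ge l_0$. Choose $z$ with $\|x_i-z\|\le2^{-l-1}$. The support of $\omega_{l,z,0}$ lies within distance $\frac52 2^{-l}<\sigma_i$ of $x_i$. It therefore contains at most one point of $P_{i-1}$.

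If it contains none, the coordinate vector indexed by $(l,z,0)$ is orthogonal to the span, and its inner product with $a(x_i)$ is $2^{-lb}$. This gives (9).

If it contains $x'$, choose $u$ with $|(x_i-x')_u|=\rho_i$. The function
$$\omega_{l,z,u}-2^l(x'-z)_u\,\omega_{l,z,0}$$
vanishes on $P_{i-1}$ and has absolute value $2^l\rho_i$ at $x_i$. Its coefficient vector has $\ell_2$-norm at most $\sqrt5$. The distance in (9) is thus at least $2^{l(1-b)}\rho_i/\sqrt5$, which proves the claim.

Only finitely many levels were used for $i=1,\dots,p$. Condition on the coefficients at all other levels. Up to a shift, the values of one coordinate of $Z$ at $x_1,\dots,x_p$ then have the form $AU$, where $U$ is uniform on a unit cube. The proof of (9) applies to the rows of $A$, so
$$\sqrt{\det AA^{\top}}\ge\prod_ic\rho_i\sigma_i^{b-1}.$$

By Ball [4], central sections of codimension $p$ of a unit cube have volume at most $2^{p/2}$. By Brunn's principle, parallel sections are no larger. The density of $AU$ is therefore at most $2^{p/2}/\sqrt{\det AA^\top}$. The $d-1$ coordinates of $Z$ are independent and $(b-1)(d-1)=1$. Hence
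$$\mathbb P\big(\|Z(x_i)-g(x_i)\|\le\delta\ \ \forall i\big)\le(C\delta^{d-1})^p\prod_{i=1}^p\rho_i^{1-d}\sigma_i^{-1}. \tag{10}$$
By Fubini's theorem, it remains to integrate this product over $(\mathbb T^d)^p$.

*Step 2: adding one point.* Put
$$\Phi(P)=\int\sigma(x,P)^{-d}dx,\qquad t(x,P)=\Big\lfloor\log_2\frac{\sigma(x,P)}{\rho(x,P)}\Big\rfloor,\qquad t_i=t(x_i,P_{i-1}).$$
Then $\Phi(\emptyset)=\varrho^{-d}$. The following is a truncated version of Sheehy's estimate [16]:
$$\Phi(P_i)\le\Phi(P_{i-1})+C(1+t_i). \tag{11}$$
To prove it, suppose that $\sigma(x,P_i)<\sigma(x,P_{i-1})$. The closed ball of radius $\sigma(x,P_i)$ around $x$ then contains $x_i$ and a point of $P_{i-1}$. Thus $\sigma(x,P_i)\ge\max(\|x-x_i\|,\rho_i/2)$. Also $\sigma(x,P_{i-1})\le\|x-x_i\|+\sigma_i$. The increment of $\Phi$ is therefore at most
$$\int_{\mathbb R^d}\Big[\max(\|h\|,\rho_i/2)^{-d}-(\|h\|+\sigma_i)^{-d}\Big]dh.$$
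The region $\|h\|\le\sigma_i$ contributes at most $C(1+t_i)$. Elsewhere the integrand is at most $d\sigma_i\|h\|^{-d-1}$, which contributes at most $C$. This proves (11).

*Step 3: integrating one point.* For every integer $t\ge0$,
$$\int_{\{t(x,P)=t\}}\rho(x,P)^{1-d}\sigma(x,P)^{-1}dx\le C2^{-t}\big(\Phi(P)+\#P\big). \tag{12}$$
For $t\le1$ the integrand is at most $4^{d-1}\sigma(x,P)^{-d}$, which suffices.

For $t\ge2$, let $x'\in P$ be nearest to $x$ and put $\sigma'=\sigma(x',P)$. Then $\|x-x'\|=\rho(x,P)\le\sigma(x,P)/4$. It follows that $\sigma'/2\le\sigma(x,P)\le2\sigma'$ and $\|x-x'\|\le2^{1-t}\sigma'$. Each $x'$ thus contributes at most
$$\frac2{\sigma'}\int_{\|h\|\le2^{1-t}\sigma'}\|h\|^{1-d}dh\le C2^{-t}.$$

*Step 4: summation.* Fix the values $t_1,\dots,t_p$ and let $T$ be their sum. By (11), the constraints on $x_1,\dots,x_{i-1}$ imply
$$\Phi(P_{i-1})+\#P_{i-1}\le C(\varrho^{-d}+p+T).$$
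Integrate $x_p,\dots,x_1$ in this order, using (12). On the region with the prescribed $t_i$, the integral of the product in (10) is at most
$$C^p(\varrho^{-d}+p+T)^p2^{-T}\le(2C)^p\,p!\,e^{(\varrho^{-d}+p)/2}\,(\sqrt e/2)^T.$$
Here we used $q^p\le2^pp!\,e^{q/2}$ for $q\geq0$. Since $\sqrt e<2$, summing over $t_1,\dots,t_p$ costs only another factor $C^p$. □

The second nearest point is essential here. With $\rho_i^b$ in (9), the product in (10) would be $\prod_i\rho_i^{-d}$, which is not integrable.

### A.3. Lower bounds in Theorems 4.1 and 4.2

Fix $K_0$ such that $3/J\le K_0/L$ for all $J\in\mathcal J$.

**Lemma A.3.** *There is a random map $X:\mathbb T^d\to\mathbb R^{d-1}$ with the following properties.*

(a) *Every realization is Hölder of order $\min(\beta,1)$ with constant $C$.*

(b) *Every realization agrees, on a set of volume at least $1/2$, with the first $d-1$ coordinates of a profile allowed under the alternative.*

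(c) *If $X'$ is an independent copy and $O=\operatorname{vol}\{x:\|X(x)-X'(x)\|\le K_0/L\}$, then $\mathbb EO^p\le e^\kappa p!\,(C/\Lambda)^p$ for all $p\ge1$.*

**Proof.** For a known profile, let $X$ be its first $d-1$ coordinates. In the other cases $c_1>0$ is a small constant, and a scalar added to a vector is added to each coordinate. We obtain (c) from Proposition A.2 by taking $g$ to be an independent copy $Z'$ of $Z$ and conditioning on it. By (8) and interpolation, the $\beta$-Hölder constant of $Z_l$ is at most $C2^{l(\beta-b)}$.

*Case $\beta>b$.* Take $l_0=3$ and $n$ with $2^{n\beta}\le L<2^{(n+1)\beta}$. Put
$$X=\frac1d+c_12^{n(b-\beta)}\sum_{l=3}^nZ_l.$$
The uniform norm and the $\beta$-Hölder constant of $X-1/d$ are at most $Cc_1$. This gives (a) and (b), with agreement everywhere. Since $\|\sum_{l>n}Z_l\|_\infty\le C2^{-nb}$, the inequality $\|X-X'\|\le K_0/L$ implies $\|Z-Z'\|\le\delta:=C2^{-nb}$. Finally $\delta^{d-1}\asymp L^{-d/\beta}=1/\Lambda$.

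*Case $\beta\le b$, $(d,\beta)\ne(2,2)$.* Take the largest $l_0\ge3$ with $\varrho^{-d}\le\kappa$, so that $2^{l_0}\asymp\kappa^{1/d}$. Put
$$X=\frac1d+c_12^{l_0(b-\beta)}Z.$$
For $\beta<b$, properties (a) and (b) follow by summing the Hölder constants. For $\beta=b$ we have $1<b<2$, and they follow from
$$\|\nabla Z(x)-\nabla Z(x')\|\le C\sum_l2^{l(1-b)}\min(1,2^l\|x-x'\|)\le C\|x-x'\|^{b-1}.$$
In (c) we use $\delta=C2^{-l_0(b-\beta)}/L$, for which $\delta^{d-1}\asymp L^{1-d}\kappa^{\beta/b-1}=1/\Lambda$.

*Case $(d,\beta)=(2,2)$.* Take $l_0=3$ and $n$ with $4^n\le L<4^{n+1}$. Put
$$\bar Z=n^{-1/2}\sum_{l=3}^nZ_l,\qquad X=\tfrac12+c_1\bar Z.$$
Property (a) follows from (8). Property (c) follows with $\delta=C\sqrt n/L\asymp1/\Lambda$.

For (b), let $\partial^2$ be any second partial derivative. For $l\le l'$, one integration by parts and (8) give $|\langle\partial^2Z_l,\partial^2Z_{l'}\rangle|\le C2^{l-l'}$. Hence $\|\bar Z\|_{W_2^2}\le C$ for every realization.

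We use the following Lusin-type theorem (Liu [15]; see also [8, Proposition A.2]). If $\|F\|_{W_2^2((0,1)^2)}\le1$ and $t>0$, there is $\tilde F$ with
$$\|\tilde F\|_{W^2_\infty}\le Ct,\qquad\operatorname{vol}\{F\ne\tilde F\}\le Ct^{-2}.$$
Thus $\bar Z$ agrees, outside a set of area $1/4$, with a function of bounded $W_\infty^2$-norm. Multiply that function by a fixed smooth cutoff that vanishes near the boundary of the square and equals $1$ on a set of area $3/4$. The result is periodic and still has bounded $W^2_\infty$-norm. This gives (b) for small $c_1$. □

**Proposition A.3.** *For $c_*$ small, every test satisfies $\mathcal E(\Delta,c_*)\ge1-\alpha$, even when the alternative is restricted to Hölder balls.*

**Proof.** We use the second moment method of [11].

*The prior.* Draw $J$ uniformly from $\mathcal J$, and associate with each $J$ a fixed $\gamma\in G$ such that $J(\gamma)=J$. Draw $X$ independently. For each dyadic cube $Q$ of side $2^{-\ell}$, with lower corner $x_Q$, put
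$$j_u(Q)=\lfloor JX_u(x_Q)\rfloor\quad(u<d),\qquad j_d(Q)=J-\sum_{u<d}j_u(Q).$$
The array $(\underline j(Q))_Q$ takes finitely many values. For each value, fix a realization of $X$ producing it and a profile $w$ as in (b). Call a cube *good* if it meets the corresponding set of agreement. The profile and the good cubes are then functions of the array, so they are measurable.

At least half of the cubes are good. By (a) and (3), a good cube satisfies
$$|j_u(Q)-Jw_u(x_Q)|\le3d\qquad\text{for all }u\le d. \tag{13}$$
In particular $j_u(Q)\ge\ell$. Let $\mathcal S$ be the set of $\lambda=(\underline1,\underline j(Q),\underline k)$ with $Q$ good and $x_\lambda\in Q$. Each good cube supplies $2^J\operatorname{vol}(Q)$ indices. With independent Rademacher signs $\zeta_\lambda$ and a small $c_0>0$, put
$$f=a_J\sum_{\lambda\in\mathcal S}\zeta_\lambda\psi_\lambda,\qquad a_J=c_02^{-J(\gamma+1/2)}.$$

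*Membership in the alternative.* We have $\|f_{\mathcal I}\|_2=\|f\|_2\ge c_02^{-\gamma J}/\sqrt2\ge cc_0r_\varepsilon(\gamma)$.

The supports of the $\psi_\lambda$, $\lambda\in\mathcal S$, have bounded overlap, so $\|f\|_\infty\le Cc_02^{-\gamma J}$. By (3) and (13), every such wavelet whose support comes within $V2^{-\tau J}$ of $x$ has $j_u\le Jw_u(x)+3d+1$. Use the $V$-th derivative when $h\le2^{-Jw_u(x)}$, and the uniform bound otherwise. Since $s_u(x)\le V$, this yields
$$|D_{u,h}f(x)|\le Cc_02^{-\gamma J}\min\big(1,h2^{Jw_u(x)}\big)^V\le Cc_0h^{s_u(x)}. \tag{14}$$
Thus $f\in H^{\gamma/w}(R)$ for small $c_0$.

*The second moment.* Let $f'$ be an independent copy of $f$. The $\chi^2$-divergence of the mixture from $\mathbb P_0$ satisfies
$$1+\chi^2=\mathbb E\exp(\varepsilon^{-2}\langle f,f'\rangle).$$
If $J\ne J'$, the inner product vanishes. If $J=J'$, a cube contributes to $\mathcal S\cap\mathcal S'$ only when $\underline j(Q)=\underline j'(Q)$. By (a), this forces $\|X-X'\|\le3/J$ on $Q$. Hence $\#(\mathcal S\cap\mathcal S')\le2^JO$. Averaging over the signs and using (2), we get
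$$\cosh(a_J^2\varepsilon^{-2})^{\#(\mathcal S\cap\mathcal S')}\le\exp(a_J^4\varepsilon^{-4}2^JO)\le\exp(c_0^4\Lambda O).$$
By (c) and (4),
$$\chi^2\le\frac{\mathbb E\exp(c_0^4\Lambda O)-1}{\#\mathcal J}\le C\sum_{p\ge1}(Cc_0^4)^p.$$
Since $0\in\mathcal N_{\mathcal I}$, the sum of the errors of any test is at least $1-\frac12\sqrt{\chi^2}$. This is at least $1-\alpha$ for small $c_0$. □

### A.4. Proof of Theorem 5.1

Let $m=|\underline i|$ and suppose that $\underline i$ selects the first $m$ variables. Write $x=(x',z)\in\mathbb T^m\times\mathbb T^{d-m}$. For each $z$,
$$w^z_u(x')=\gamma_{\underline i}/s_u(x',z),\qquad u\le m,$$
is a profile on $\mathbb T^m$. Its coordinates are at least $\tau$, and it satisfies (3) uniformly in $z$. We regard the wavelets of orientation $\underline i$ as functions on $\mathbb T^m$. Sums over $\lambda$ below run over this orientation.

**Proof of (i).** Choose $J$ with $2^{-(1+4\gamma_{\underline i})J}\asymp\varepsilon^4$. Put
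$$E_\lambda=\{z:\lambda\in\Gamma_J(w^z,0)\},\qquad\tilde\theta_\lambda=\int f(x',z)\psi_\lambda(x')\mathbf 1_{E_\lambda}(z)\,dx'dz.$$
Apply (5) and (6) in dimension $m$ and integrate in $z$. Using the Cauchy–Schwarz inequality, and (1) as at the end of the proof of Lemma A.1, we obtain
$$\sum_\lambda\operatorname{vol}(E_\lambda)\le C2^J,\qquad \|\theta-\tilde\theta\|_2^2\le\int\sum_{\lambda\notin\Gamma_J(w^z,0)}\langle f(\cdot,z),\psi_\lambda\rangle^2dz\le C2^{-2\gamma_{\underline i}J}.$$

With an independent Brownian sheet $W'$, form $Y^\pm=Y\pm\varepsilon W'$. These are independent observations of $f$ at noise level $\sqrt2\varepsilon$. Put
$$A_\lambda=\int\psi_\lambda\mathbf 1_{E_\lambda}\,dY^+,\qquad B_\lambda=\int\psi_\lambda\,dY^-.$$
Only finitely many $A_\lambda$ are nonzero. Reject when $\langle A,B\rangle>\sqrt2\,\varepsilon q_\alpha\|A\|_2$, where $q_\alpha$ is the standard normal quantile of order $1-\alpha/2$. Conditioning on $A$ shows that the type I error is at most $\alpha/2$.

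Suppose that $r=\|f_{\underline i}\|_2\ge C_12^{-\gamma_{\underline i}J}$ with $C_1$ large. Then $\|\theta-\tilde\theta\|_2\le r/2$, so $\mathbb E\langle A,B\rangle\ge r^2/2$. The $A_\lambda$ are independent, with means $\tilde\theta_\lambda$ and variances $2\varepsilon^2\operatorname{vol}(E_\lambda)$. Therefore
$$\operatorname{Var}\langle A,B\rangle+\varepsilon^2\,\mathbb E\|A\|_2^2\le C(\varepsilon^2r^2+\varepsilon^42^J)\le Cr^4/C_1^2.$$
The inequalities of Markov and Chebyshev bound the type II error by $\alpha/2$ for $C_1$ large. □

**Proof of (ii).** Here $w_1^z=\frac12+\frac{3a}2\sin2\pi z$, and constants may depend on $a$. Choose $J$ with $2^{-(1+4\gamma_{\underline i})J}\asymp\varepsilon^4L^3$.

For each integer $q$ in the range of $Jw_1^z$, let $z_q\in[-\frac14,\frac14]$ solve $Jw_1^{z_q}=q$. There are of order $J$ such points, and they are $c/J$-separated. Take a smooth function $\omega_0\ge0$, not identically zero and supported in $(-c/2,c/2)$. With independent Rademacher signs, put
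$$f(x',z)=c_02^{-J(\gamma_{\underline i}+1/2)}\sum_q\omega_0(J(z-z_q))\sum_{\underline k}\zeta_{q,\underline k}\,\psi_{q,k_1}(x_1)\psi_{J-q,k_2}(x_2).$$
For each $z$, at most one $q$ contributes, and it satisfies $|q-Jw_1^z|\le C$. The argument for (14) thus applies in the first two directions. In the third direction, $\|\partial_z^Vf\|_\infty\le Cc_0J^V2^{-\gamma_{\underline i}J}\le Cc_0$. Hence $f\in H^{\underline s}(R)$ for small $c_0$.

In orientation $\underline i$, the function $f$ has of order $J2^J$ nonzero coefficients. They have independent signs and a common size of order $c_0J^{-1}2^{-J(\gamma_{\underline i}+1/2)}$. For the observations of this orientation alone,
$$\log(1+\chi^2)\le Cc_0^4\,\varepsilon^{-4}J^{-3}2^{-(1+4\gamma_{\underline i})J}\le Cc_0^4.$$
On the other hand,
$$\|f_{\underline i}\|_2\asymp c_0J^{-1/2}2^{-\gamma_{\underline i}J}\asymp c_0\big(\varepsilon^4L^{1-1/(2\gamma_{\underline i})}\big)^{\gamma_{\underline i}/(1+4\gamma_{\underline i})}.$$
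Taking $c_0$ small completes the proof. □
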